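\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{scsp}{Soft Problem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}
\title{Soft constraint abstraction in polynomial time with a near-linear
number of comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

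\begin{abstract}
An abstraction replaces the values of a soft constraint problem by values
from a simpler semiring. We ask how much must be learned about the concrete
values in order to compute an abstraction efficiently without changing the
optimal solutions.

Consider a problem built from $n$ unknown elements of a totally ordered,
strictly monotonic c-semiring, in which each assignment has a value that is
zero or a product of at most $m$ of these elements. We give a randomized
algorithm that, with high probability, finds an abstraction into the integer
weighted semiring with exactly the same optimal solutions. Given a solver
for the abstract problems, it runs in time polynomial in $m$ and the problem
size, and it makes only $n\polylog(n+m)$ comparisons between products of the
unknown elements. This number is optimal up to the polylogarithmic factor.
More generally, an unknown linear function can be minimized, with high
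probability, over any polytope with vertices in $\{0,\dots,m\}^n$, using
$n\polylog(n+m)$ linear tests together with time and calls to an
optimization oracle polynomial in $n$ and $m$.

\vskip 2mm
\noindent{\it Keywords}: Abstraction; Soft constraint satisfaction;
Weighted semiring; Linear decision tree; Log-concave measure.
\end{abstract}

\section{Introduction}
The semiring framework of Bistarelli, Montanari and Rossi \cite{BMR97}
treats weighted, probabilistic, fuzzy and many other soft constraints in one
language. Its generality has a price, since the values may be awkward to
compute with, or may be known only through comparisons supplied by a user.
Abstraction \cite{BCR02,degivry} is meant to avoid that price. One keeps the
structure of a problem $P$, replaces its values by simpler ones, and solves
the resulting problem $\alpha(P)$.

Li and Ying \cite{LY} determined when a fixed mapping $\alpha$ keeps the
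optimal solutions of every problem optimal: it has to be an order-reflecting
semiring homomorphism. Such mappings are scarce. A homomorphism from real
costs to integer costs, for instance, gives all positive finite costs the
same image. A useful $\alpha$ must therefore depend on $P$, and two questions
arise. How often must the concrete semiring be consulted in order to find
$\alpha$? And can the consultations be planned efficiently by someone who is
only able to solve abstract problems?

Suppose that $P$ involves $n$ unknown values and that they behave like real
costs. The method of Frank and Tardos \cite{FT} produces integer costs in
polynomial time, but it reads each value to a precision of polynomially many
bits. The decision trees of Kane, Lovett and Moran \cite{KLM}, and those of
Cohen-Addad et al.\ \cite{CA}, need about $n^2$ comparisons when there are
exponentially many solutions, and they come with no polynomial bound on the
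running time. The evident lower bound is $\Omega(n)$.

This paper shows that a near-linear number of comparisons and a polynomial
running time can be had together. Let the semiring be totally ordered and
strictly monotonic, and let $m$ bound the number of factors in the value of
an assignment. A randomized algorithm with access to a solver for the
abstract problems finds, with high probability, an integer weighted
$\alpha(P)$ with the same optimal solutions as $P$, using $n\polylog(n+m)$
comparisons (Theorem~\ref{thm:main}). Nothing is assumed about the structure
of $P$ or the relative sizes of its values. The result follows from a theorem
on lattice polytopes (Theorem~\ref{thm:poly}). In particular, minimum cuts
and minimum weight perfect matchings with real weights can be found in
randomized polynomial time with polylogarithmically many comparisons per
edge (Corollary~\ref{cor:app}). A comparison here involves two arbitrary
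products of the unknown values, which need not be values of solutions, and
the number of multiplications is only bounded by a polynomial.

The proof examines the nearly optimal solutions at finer and finer scales.
When passing to the next scale shrinks their convex hull only a little, the
costs can be recovered at that scale from few comparisons. The hull has
integer vertices, so it cannot shrink much in total.

Section~2 fixes the model and lists the results we quote. Section~3
introduces the notion of size by which shrinking is measured, and Section~4
proves the recovery result. Section~5 treats lattice polytopes, and
Section~6 returns to soft constraints. Earlier work is discussed in
Section~7, and Section~8 concludes.

\section{Soft constraints and convex bodies}

\subsection{c-semirings}
A \emph{c-semiring} $\langle S,+,\times,{\bf 0},{\bf 1}\rangle$ is a
commutative semiring in which $+$ is idempotent and has ${\bf 1}$ as an
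absorbing element. It is ordered by $a\le_S b$ iff $a+b=b$, and larger values
are better. The \emph{integer weighted semiring} is
$\langle\mathbb{N}\cup\{\infty\},\min,+,\infty,0\rangle$.

\begin{defi}
$S$ is \emph{strictly monotonic} if $a<_Sb$ and $c\ne{\bf 0}$ imply
$a\times c<_Sb\times c$.
\end{defi}

The real weighted, probabilistic and lexicographic semirings are totally
ordered and strictly monotonic. The fuzzy semiring is not strictly monotonic.
If $S$ has both properties, then $S\setminus\{{\bf 0}\}$ is a cancellative
monoid and embeds in a totally ordered abelian group. We write this group
additively and reverse its order, so that each nonzero value becomes a
nonnegative \emph{cost}.

\subsection{Soft constraints and translations}
A soft constraint problem $P$ consists of variables over a finite domain,
constraints given by tables with entries in $S$, and a set of variables of
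interest. The value of a total assignment is the product of the entries it
selects. The value of a tuple on the variables of interest is the sum of the
values of its extensions, and $Opt(P)$ is the set of tuples of maximal value.

\begin{defi}
$P$ has \emph{parameters} $a_1,\dots,a_n\in S\setminus\{{\bf 0}\}$ and
\emph{degree} $m$ if each entry is given as ${\bf 0}$ or as a monomial in the
$a_i$, and the largest degrees occurring in the tables add up to at most $m$.
A \emph{weighted translation} $\alpha$ assigns a nonnegative integer to each
parameter. The problem $\alpha(P)$ over the integer weighted semiring is
obtained by replacing ${\bf 0}$ by $\infty$ and $\prod a_i^{x_i}$ by
$\sum x_i\alpha(a_i)$.
\end{defi}

Every problem has this form. One may take its distinct values other than
${\bf 0}$ and ${\bf 1}$ as parameters and the number of constraints as $m$,
and then $\alpha(P)$ is a translated problem in the sense of \cite{LY}.

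Our algorithm knows the tables as formal monomials. It can multiply and
compare elements of $S$ at unit cost, and has no other access to the
parameters. It may also call a \emph{solver}, which for a given $\alpha$
returns an optimal total assignment of $\alpha(P)$. If $w$ is the vector of
costs of the parameters and $z\in\Z^n$, then one comparison of two monomials
gives the sign of $\ip wz$. We call this a \emph{test}. The monomials are
formed by repeated squaring.

\subsection{Convex bodies}
Throughout, $N=n+m+N_0$ for a large absolute constant $N_0$, all dimensions
are at most $N$, and $C,c$ denote absolute constants. ``With high
probability'' means with failure probability at most $N^{-10}$. We write
$\xi$ for a standard Gaussian vector, $\aco Y=\conv(Y\cup-Y)$, and
$\wid_Kf=\max_K\ip f\cdot-\min_K\ip f\cdot$. A \emph{spanner} of a set of
vectors is a basis chosen from the set, in which every member of the set has
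coefficients of absolute value at most $2$. We quote four facts.

\begin{itemize}
\item[(F1)] \cite{GLS,AK} Given a linear optimization oracle for a rational
polytope, the following take polynomial time: optimizing over its
intersections with halfspaces and over their linear images; writing a point
as a convex combination of at most $n+1$ vertices; finding an integer vector
whose minimizers form a given face; finding a spanner of the differences of
the vertices from a fixed vertex; and finding, for any of these bodies $K$, a
point $p$ and a centred ellipsoid $E$ with $p+E\subseteq K\subseteq p+N^2E$.

\item[(F2)] \cite{LV} For such a body $K$, the density proportional to
$e^{\ip yx}$ on $K$ can be sampled in polynomial time, up to an inverse
polynomial error in total variation. Its covariance matrix can be estimated
within a factor $2$ with high probability.

\item[(F3)] \cite{Kl23} A log-concave random vector $Z$ in $\R^d$, $d\le N$,
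with identity covariance has density at most $(C\log N)^{d/2}$, and
$\Var g(Z)\le C\log N\cdot\E|\nabla g(Z)|^2$ for smooth $g$.

\item[(F4)] \cite{Pisier,Tropp} An $L$-Lipschitz function of $\xi$ falls more
than $t$ below its median with probability at most $e^{-t^2/2L^2}$. For a
smooth function $M$ with symmetric $d\times d$ values, Pisier's inequality
and the bound for matrix Gaussian series give, in operator norm,
\[\E\|M(\xi)-\E M(\xi)\|\le C\sqrt{\log 2d}\;
\E\Big\|\sum_i(\partial_iM(\xi))^2\Big\|^{1/2}.\]
\end{itemize}

\section{The size of a convex body}
Let $K\subseteq\R^d$ be a convex body. Put
$\Lambda_K(y)=\log\int_Ke^{\ip yx}dx$. Let $\mu_y$ be the probability measure
on $K$ with density proportional to $e^{\ip yx}$, and let
$M(y)=\nabla^2\Lambda_K(y)$ be its covariance. Fix $\sigma=c_0/\log N$, where
$c_0$ is a small constant.

\begin{defi}
The \emph{size} of $K$ is
\[\Psi(K)=\frac1{1+\sigma^2}\min_{A\succ0}
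\big(\E\Lambda_K(A\xi)-\sigma^2\log\det A\big),\]
where $A$ ranges over symmetric positive definite matrices. $K$ is in
\emph{normal position} if the minimum is attained at $A=I$. In dimension $0$
we put $\Psi=0$.
\end{defi}

\begin{lem}\label{lem:basic}
The minimizer $A$ exists and is unique, and $AK$ is in normal position. The
size is monotonic under inclusion and invariant under translation, and
$\Psi(TK)=\Psi(K)+\log|\det T|$ for invertible $T$. In normal position,
$\E M(\xi)=\sigma^2I$ and $K$ has diameter at most $6d$.
\end{lem}
\begin{proof}
Translation does not change $\E\Lambda_K(A\xi)$, so let $K$ have barycentre
$0$. For $x\in K$ we have $(x+K)/2\subseteq K$. Jensen's inequality gives
\begin{equation}\label{eq:coer}
\Lambda_K(y)\ge\Lambda_K(0)\quad\text{and}\quad
\Lambda_K(y)\ge\Lambda_K(0)-d\log2+\tfrac12\max_{x\in K}\ip yx.
\end{equation}
So the function being minimized is coercive, and it is strictly convex. The
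law of $A\xi$ depends only on $A^2$, and
$\Lambda_{TK}(y)=\Lambda_K(T^{\top}y)+\log|\det T|$. This gives the
transformation rule and the claim about $AK$. Monotonicity is clear.

In normal position, stationarity and Gaussian integration by parts give
$\E M(\xi)=\E[\nabla\Lambda_K(\xi)\xi^\top]=\sigma^2I$. By convexity,
\begin{equation}\label{eq:small}
\E\Lambda_K(\xi)-\Lambda_K(0)\le\E\ip\xi{\nabla\Lambda_K(\xi)}=\sigma^2d.
\end{equation}
With \eqref{eq:coer} this yields $\E\max_K\ip\xi x\le2d$. The left side is at
least $\operatorname{diam}K/\sqrt{2\pi}$.
\end{proof}

In normal position the covariance is nearly $\sigma^2I$ for most tilts, and
not merely on average.

\begin{lem}\label{lem:conc}
In normal position, $M(\xi)\succeq\sigma^2I/2$ with probability at least
$0.9$.
\end{lem}
\begin{proof}
Let $Z$ be centred and log-concave with identity covariance, let $|v|=1$, and
put $H=\E[\ip vZZZ^\top]$. By Cauchy--Schwarz and (F3),
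\[\|H\|_{HS}^2=\E[\ip vZ\ip{HZ}Z]\le(\Var\ip{HZ}Z)^{1/2}\le\kappa\|H\|_{HS},
\qquad\kappa=C\sqrt{\log N}.\]
The derivative of $M$ is the third central moment of $\mu_y$. Hence
$\|\partial_vM\|_{HS}\le\kappa\|M\|^{3/2}$. It follows that $\|M\|^{-1/2}$ is
$\kappa/2$-Lipschitz. As the third moment is a symmetric tensor, it also
follows that $\|\sum_i(\partial_iM)^2\|\le\kappa^2\|M\|^3$.

For $0<\tau\le\sigma$, let $A_\tau$ be the minimizer with $\tau$ in place of
$\sigma$. Let $q(\tau)=\E\|M(\xi)/\tau^2-I\|$, computed for the body
$A_\tau K$. Strict convexity makes $A_\tau$, and hence $q$, continuous. By
\eqref{eq:small}, $A_\tau\to0$ as $\tau\to0$. The covariance of the tilt of
$K$ by $A_\tau\xi$ then tends in mean to a fixed positive definite matrix, so
$q(\tau)\to0$.

Suppose $q(\tau)\le1$. Then $\|M(\xi)\|$ has median at most $4\tau^2$. By
(F4) it exceeds $16\tau^2$ with probability at most
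$\exp(-1/(8\kappa^2\tau^2))$. Also $\|M\|\le36d^2$ always. If $c_0$ is small,
\[\E\|M(\xi)\|^{3/2}\le64\tau^3+216d^3\exp(-1/(8\kappa^2\tau^2))\le65\tau^3.\]
Now (F4) gives $q(\tau)\le C\kappa\tau\sqrt{\log N}\le1/20$, again for small
$c_0$. So $q$ takes no value in $(1/20,1]$, and by continuity
$q(\sigma)\le1/20$. Markov's inequality completes the proof.
\end{proof}

Under projections the size behaves like the logarithm of the volume.

\begin{lem}\label{lem:proj}
Let $\pi$ delete the last coordinate, and let $\ell$ be the length of a
longest chord of $K$ parallel to the last axis. Then
$|\Psi(K)-\Psi(\pi K)-\log\ell|\le C\log N$.
\end{lem}
\begin{proof}
The expression is invariant under affine maps that preserve the direction of
the last axis. For the upper bound take $\ell=1$. There are parallel
supporting hyperplanes at the two ends of a longest chord, so after a shear
$K\subseteq\pi K\times[0,1]$. Using $A\oplus1$, with $A$ the minimizer for
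$\pi K$, we get $\Psi(K)\le\Psi(\pi K)+1$.

For the lower bound put $K$ in normal position, rotate the chord back to the
last axis, and translate so that it lies over $0$. Over each point of
$(1-1/N)\pi K$ there is a chord of length at least $\ell/N$. Jensen's
inequality in the last coordinate of $\xi=(\xi',\xi_d)$ gives
\[(1+\sigma^2)\Psi(K)\ge\E\Lambda_K(\xi',0)
\ge\log(\ell/N)+(1+\sigma^2)\Psi((1-1/N)\pi K).\]
Finally $\Psi((1-1/N)\pi K)\ge\Psi(\pi K)-2$ and $\ell\le6N$.
\end{proof}

\begin{cor}\label{cor:size}
\begin{itemize}
\item[(a)] $|\Psi(K)-\log\vol K|=O(d\log N)$.
\item[(b)] If $L\subseteq K$ are convex bodies and $\pi$ is a linear
surjection with an $r$-dimensional kernel, then
$\Psi(\pi K)-\Psi(\pi L)\le\Psi(K)-\Psi(L)+O(r\log N)$.
\item[(c)] If $K$ contains a $(d-1)$-dimensional body $L$ in the hyperplane
$x_d=0$ and a point with $|x_d|=h$, then
$\Psi(K)\ge\Psi(L)+\log h-O(\log N)$.
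\end{itemize}
\end{cor}
\begin{proof}
For (a), use $\ell\vol\pi K/d\le\vol K\le\ell\vol\pi K$ and induction. For
(b), project along one direction at a time, noting that the longest chord of
$L$ is no longer than that of $K$. For (c), shear until the point lies over
$L$.
\end{proof}

\section{Recovering costs from few comparisons}
In this section $f\in\R^d$ is unknown, and a test compares $\ip fz$ with a
number of our choice. We know a convex body $K$, as in (F1), and a number
$\gamma>0$. There is an \emph{unknown} convex body $L\subseteq K$ with
\begin{equation}\label{eq:thin}
\ip fx\le\min_K\ip f\cdot+\gamma\qquad(x\in L).
\end{equation}
We show that $f$ is cheap to learn if $L$ is nearly as large as $K$ in the
sense of $\Psi$. The first lemma produces a noisy multiple of $f$ from a
number of tests that depends on the dimension only through $\log N$.

\begin{lem}\label{lem:noise}
Suppose we know $\hat f$ with $|f-\hat f|\le\varepsilon$, and
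$1\le t\varepsilon\le N$. With $O(t^2\varepsilon^2\log N)$ tests we can
generate a vector whose law is within total variation distance $1/20$ of that
of $\xi-tf$.
\end{lem}
\begin{proof}
Let $e=f-\hat f$. Draw $T=\lceil Ct^2\varepsilon^2\rceil$ standard Gaussian
vectors $g_i$, and find each $b_i=\ip e{g_i}$ by binary search. Put
$s^2=t^2\sum b_i^2/T^2$. If $s^2\le1/2$, output
\[y=-t\hat f-\frac tT\sum_ib_ig_i+\sqrt{1-s^2}\,\xi,\]
and otherwise output $0$. The case $e=0$ is immediate. For $e\ne0$ let
$\chi=\sum b_i^2/(T|e|^2)$, which has mean $1$ and variance $2/T$. Given the
$b_i$, the components of the $g_i$ orthogonal to $e$ are independent standard
Gaussians. So $y$ is Gaussian with mean $-tf+t(1-\chi)e$ and covariance
$I-s^2ee^\top/|e|^2$. This law differs from that of $\xi-tf$ only along $e$,
and the distance is $O(t\varepsilon|1-\chi|+s^2)$. The expectation of this
bound, and the probability that $s^2>1/2$, are $O(C^{-1/2})$. Knowing the
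$b_i$ only to within $\varepsilon/N^{10}$, which takes $O(\log N)$ tests
each, changes the distance by $o(1)$.
\end{proof}

The covariance under the noisy tilt reveals a small subspace that almost
contains $f$. Let $\beta=c/\log N$ with $c$ small.

\begin{lem}\label{lem:sub}
Let $K$ be in normal position, $b\ge\Psi(K)-\Psi(L)+1$ and $2t_0\gamma\le1$.
Let $t$ be uniform in $[t_0,2t_0]$ and $y=\xi-tf$. With probability at least
$0.7$, the matrix $M(y)$ has at most $22b$ eigenvalues not exceeding
$2\beta\sigma^2$, and $\ip f{M(y)f}\le210b/t_0^2$.
\end{lem}
\begin{proof}
We have $-\log\mu_\xi(L)=\Lambda_K(\xi)-\Lambda_L(\xi)\ge0$. Since
$\E\Lambda_K(\xi)=(1+\sigma^2)\Psi(K)$ and
$\E\Lambda_L(\xi)\ge(1+\sigma^2)\Psi(L)$, its mean is at most $2b$. By
Markov's inequality and Lemma~\ref{lem:conc}, with probability at least $0.8$
both $\mu_\xi(L)\ge e^{-20b}$ and $M(\xi)\succeq\sigma^2I/2$. Fix such a
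$\xi$.

Let $\rho=\ip f\cdot-\min_K\ip f\cdot$ and
$g(t)=-\log\int e^{-t\rho}d\mu_\xi$. By \eqref{eq:thin}, $g\le21b$ on
$[0,2t_0]$. Moreover $g(0)=0$, $g'\ge0$ and
$-g''(t)=\ip f{M(\xi-tf)f}$. Hence
\[\int_0^{2t_0}-t\,g''(t)\,dt=g(2t_0)-2t_0g'(2t_0)\le21b.\]
So $\ip f{M(y)f}$ has mean at most $21b/t_0^2$ over $t$, and the second claim
fails with probability at most $0.1$.

Let $U$ be spanned by the eigenvectors of $M(y)$ with eigenvalue at most
$2\beta\sigma^2$, and let $r=\dim U$. The marginal of $\mu_y$ on $U$ gives
mass at least $1/2$ to a ball of radius $2\sigma\sqrt{\beta r}$, whose volume
is at most $(9\sigma\sqrt\beta)^r$. By (F3), the marginal of $\mu_\xi$ on $U$
has density at most $(C\sqrt{\log N}/\sigma)^r$, so it gives this ball mass
at most $e^{-r}$. But $d\mu_y/d\mu_\xi=e^{g(t)-t\rho}\le e^{21b}$. Therefore
$r\le21b+\log2\le22b$.
\end{proof}

\begin{pro}\label{pro:rec}
Suppose \eqref{eq:thin} holds and $\wid_Kf\le N^{40}\gamma$. In polynomial
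time, and with high probability, we can find $\tilde f$ with
$\wid_K(f-\tilde f)\le N^3\gamma$ using
\[(\Psi(K)-\Psi(L)+1)\polylog N\]
tests.
\end{pro}
\begin{proof}
We first put $K$ in normal position, which needs no tests. By (F1) we may
assume that $K$ lies between balls of radii $1$ and $N^2$ about $0$. By
Lemma~\ref{lem:basic}, the minimizer then has its eigenvalues in
$[\sigma/(2N^2),3N]$. On this set the objective is strongly convex, with
inverse polynomial modulus. Its gradient is the expectation of the symmetric
part of $X\xi^\top-\sigma^2A^{-1}$, where $X$ has law $\mu_{A\xi}$. So (F2)
and projected stochastic gradient descent find the minimizer to any inverse
polynomial accuracy. The remaining error changes lengths by factors $1+o(1)$
and the law of $\xi$ by $o(1)$ in total variation, and we ignore it.

Since $\E M(\xi)=\sigma^2I$, we have $|f|\le\wid_Kf/\sigma$. We start from
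$\hat f=0$ and $\varepsilon=N^{41}\gamma$, and halve the bound
$\varepsilon\ge|f-\hat f|$ until $\varepsilon\le N\gamma$. At that point
$\wid_K(f-\hat f)\le6N^2\gamma$.

An \emph{attempt} to halve $\varepsilon$ uses a guess $b$. If $b\ge d$, take
$U=\R^d$. Otherwise put $t_0=300\sqrt{b/\beta}/(\sigma\varepsilon)$. Then
$2t_0\varepsilon\le N$, and so $2t_0\gamma\le1$. Draw $t$, generate $y$ by
Lemma~\ref{lem:noise}, and estimate $M(y)$ within a factor $2$. Let $U$ be
the span of the eigenvectors of the estimate with eigenvalue at most
$\beta\sigma^2$. Give up if $\dim U>22b$. Otherwise find the orthogonal
projection of $f$ on $U$ to within $\varepsilon/10$, by binary search in each
coordinate, and call the result $f'$. An attempt takes $b\polylog N$ tests.

If $b\ge\Psi(K)-\Psi(L)+1$, then by Lemma~\ref{lem:sub}, with probability at
least $1/2$, we have $\dim U\le22b$ and
\[\operatorname{dist}(f,U)^2\le\frac{420b}{\beta\sigma^2t_0^2}
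\le\frac{\varepsilon^2}{100}.\]
In this case $|f-f'|\le\varepsilon/5$. To check an attempt, draw $O(\log N)$
Gaussian vectors $g$, and accept if $|\ip{f-f'}g|\le\varepsilon/4$ for most
of them. With high probability this accepts when $|f-f'|\le\varepsilon/5$ and
rejects when $|f-f'|>\varepsilon/2$. We make $O(\log N)$ attempts for each of
$b=1,2,4,\dots$ until one is accepted.
\end{proof}

\section{Finding the optimal face of a lattice polytope}
Let $R_0$ be a polytope with vertices in $\{0,\dots,m\}^n$, given by an
optimization oracle, and let $w\in\R^n$ be unknown. We seek the face on which
$\ip w\cdot$ is least. The algorithm keeps a face $R$, of dimension $k$, that
contains every optimal vertex. Initially $R=R_0$.

For the analysis we move an optimal vertex to the origin. The algorithm uses
only differences of points, so it does not need to know this vertex. Call
$\rho(x)=\ip wx\ge0$ the \emph{height} of $x$. For $\delta>0$ put
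\begin{align*}
K_\delta&=\{x\in R:\rho(x)\le\delta\},\\
Q_\delta&=\conv\{x:x\text{ a vertex of }R,\ \rho(x)\le\delta\},
\qquad V_\delta=\operatorname{span}Q_\delta,\\
\Gamma_\delta&=\conv\{\min(1,\delta/\rho(x))\,x:x\text{ a vertex of }R\}.
\end{align*}
Splitting a convex combination of vertices into those of height at most
$\delta$ and the others shows that
\begin{equation}\label{eq:split}
K_{s\delta}\subseteq Q_\delta+s\Gamma_\delta\quad(s>0),\qquad
\Gamma_\delta\subseteq K_\delta\subseteq2\Gamma_\delta.
\end{equation}
Also $K_{s\delta}\subseteq sK_\delta$ for $s\ge1$.

\subsection{The algorithm}
Let $\theta=N^{-10}$. A \emph{record} is a vector $z$ parallel to $R$,
together with a number within $1/2$ of $\ip wz$. Let $B$ be the absolutely
convex hull of the recorded vectors, and $\|\cdot\|_B$ its gauge. If $\hat w$
agrees with every recorded number to within $1/2$, then
$|\ip{w-\hat w}x|\le\|x\|_B$.

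The algorithm runs in \emph{phases}, one for each face $R$. A phase is a
sequence of \emph{rounds}, each with a \emph{level} $\delta$. We write
$\delta'=\theta^7\delta$. At the start of a round the following invariant
holds:
\begin{equation}\label{eq:inv}
\|x\|_B\le\theta^8(\rho(x)+\delta)\qquad(x\in R).
\end{equation}

\medskip\noindent{\bf Start of a phase.} If $R$ is a point, return it.
Otherwise find a spanner $z_1,\dots,z_k$ of the differences of the vertices
from one vertex. Among $O(\log N)$ random signed sums $\zeta$ of the $z_i$,
find by tests the largest value $u=|\ip w\zeta|$. If $u=0$, return $R$.
Otherwise $u$ is the unit in which this phase measures all heights, so that
comparing $\ip wz$ with a number is a test. Discard the old records, record
each $z_i/(2u)$ with the number $0$, and set $\delta=\theta^{-9}u$.

\medskip\noindent{\bf Step 1.} Choose $\hat w$ agreeing with the records, and
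a vertex $y$ of $R$ that minimizes it. Put $\hat\rho(x)=\ip{\hat w}{x-y}$ and
\[K^+=\{x\in R:\hat\rho(x)\le2\delta\},\qquad
K^-=\{x\in R:\hat\rho(x)\le2\delta'\}.\]
For this round, choose a Euclidean norm $|\cdot|$ in which $K^+$ lies between
balls of radii $1$ and $N^2$. Find an ellipsoid $E$, with semi-axes
$v_1,\dots,v_k$, such that $p+E\subseteq K^-\subseteq p+N^2E$. Let $F$ be the
span of the $v_i$ with $|v_i|\ge\theta^3$, and let $\pi$ be the orthogonal
projection on $F$.

\medskip\noindent{\bf Step 2.} If all the vectors $2N^3v_i/(\theta^{10}\delta)$
lie in $B$, skip this step. Otherwise apply Proposition~\ref{pro:rec} to
\begin{gather*}
K=\{(\pi x,s):x\in R,\ \hat\rho(x)\le s\le2\delta'\}\subseteq F\times\R,\\
\ip f{(z,s)}=s+\ip{w-\hat w}z,\qquad\gamma=N^3\theta^{11}\delta,
\end{gather*}
and use the result to record these $k$ vectors.

\medskip\noindent{\bf Step 3.} Perform this step only if Step~2 was not
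skipped or the number of the round within its phase is divisible by $N$.
Write each point $p\pm v_i$ as a convex combination of at most $n+1$
vertices. Let $Y$ consist of $y$ and those vertices $x$ used here that have
$\hat\rho(x)\le\delta$. Say that $s$ \emph{passes} if $O(\log N)$ random
signed sums $\zeta$ of the vectors $x-y$, $x\in Y$, all satisfy
$|\ip w\zeta|\le s$. By binary search on $-1\le i\le5N$, find
$s=\theta^i\delta$ such that $s$ passes, and either $\theta s$ fails or
$i=5N$. Record each $(x-y)/(2s)$ with the number $0$.

If $s\le\theta^N\delta$, check whether every point of $K^-$ differs from its
projection on $\aff Y$ by at most $N^{-3n}$ in each coordinate. (Here the
coordinates and the projection are the standard ones of $\R^n$.) If so,
replace $R$ by $R\cap\aff Y$ and start a new phase.

\medskip\noindent{\bf Step 4.} Put $\delta_+=\theta\delta$. Take a spanner of
the recorded vectors, with dual basis $\varphi_1,\dots,\varphi_k$. Use the
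oracle to look for a vertex $x$ and an index $i$ with
\[|\varphi_i(x-y)|>\theta^8(\hat\rho(x)+\delta_+)/(4N).\]
If there are such, record $(x-y)/(\theta^{10}(\hat\rho(x)+\delta_+))$, finding
its number by binary search, and repeat the step. We call this a
\emph{repair} of $x$. If there are none, start a new round at level
$\delta_+$.

\begin{rmk}
Within a phase the levels stay above $\theta^{O(N^2)}u$, by
Lemma~\ref{lem:quiet} below. Axes, Gaussian samples and records can therefore
be rounded to a fixed polynomial number of bits, in rational coordinates on
$\aff R$. This affects only constants in the estimates, and we suppress it.
\end{rmk}

\subsection{Correctness}
We analyse runs in which every event of high probability occurs. From
\eqref{eq:inv} we get $-\theta^8\delta\le\ip{\hat w}y\le0$, and hence
\begin{equation}\label{eq:err}
|\hat\rho(x)-\rho(x)|\le\theta^8(\rho(x)+2\delta),\qquad
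\rho(y)\le2\theta^8\delta.
\end{equation}
Thus $K_\delta\subseteq K^+\subseteq K_{4\delta}$ and
$K_{\delta'}\subseteq K^-\subseteq K_{4\delta'}$. Both bodies contain $0$, and
$K^+$ contains a unit ball. With $e=w-\hat w$, viewed as a functional on the
span of $R$, it follows that
\begin{equation}\label{eq:norms}
|x|\le2N^2\ \ (x\in K^+),\qquad|x-\pi x|\le2N^2\theta^3\ \ (x\in K^-),\qquad
|e|\le5\theta^8\delta.
\end{equation}

\begin{lem}\label{lem:corr}
The records are correct, and \eqref{eq:inv} holds at the start of every
round. After Step~2,
\begin{equation}\label{eq:batch}
\|x\|_B\le\theta^{10}\delta\qquad(x\in K^-).
\end{equation}
If a phase ends at level $\delta$, then the new $R$ is a proper face equal to
both $Q_{\delta'}$ and $Q_{\theta^{30}\delta}$. If the algorithm returns, it
returns the optimal face.
\end{lem}
\begin{proof}
A random signed sum of real numbers is at least as large in absolute value as
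its largest term with probability at least $1/2$. This justifies the records
made at the start of a phase and in Step~3. It also shows that $u=0$ only if
$w$ is constant on $R$. At the start of a phase,
$u/k\le\max_R\rho\le4ku$ and $\|x\|_B\le8ku$ on $R$, which gives
\eqref{eq:inv}.

\emph{Step 2.} Put $\delta''=\theta^{11}\delta$ and
\begin{equation}\label{eq:L}
L=\{(\pi x,s):x\in K_{\delta''},\ \hat\rho(x)\le s\le\hat\rho(x)+\delta''\}.
\end{equation}
By \eqref{eq:err}, $L\subseteq K$. For $x\in K^-$,
\[\ip f{(\pi x,s)}=\rho(x)+(s-\hat\rho(x))-\ip{\hat w}y-\ip e{x-\pi x},\]
and the last term is at most $10N^2\delta''$ in absolute value by
\eqref{eq:norms}. Hence \eqref{eq:thin} holds. Also
$\wid_Kf\le3\delta'\le N^{40}\gamma$, so Proposition~\ref{pro:rec} applies.
The points $(\pi(p\pm v_i),2\delta')$ lie in $K$, so $\tilde f$ determines
$\ip w{v_i}$ to within $N^6\delta''$ when $v_i\in F$. For the other axes
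$|\ip e{v_i}|\le5\delta''$. The new records thus have error at most
$2N^9\theta\le1/2$. Whether or not the step is skipped, \eqref{eq:batch}
follows from $K^-\subseteq2N^2E\subseteq2N^3\aco\{v_1,\dots,v_k\}$.

\emph{Step 3.} By Cramer's rule, a lattice point outside $\aff Y$ has standard
distance at least $N^{-2n}$ from it. So when the phase ends, every vertex of
height at most $\delta'$ lies in $\aff Y$, and $\aff Y$ is a linear space. As
$|\ip w{x-y}|\le s$ on $Y$, Cramer's rule also shows that the standard
projection $w_Y$ of $w$ on this space satisfies
$|\ip{w_Y}x|\le N^{5n}s\le\theta^{30}\delta$ on $R$. The functional $w-w_Y$
therefore vanishes on $\aff Y$ and is positive on all other vertices. So
$R\cap\aff Y$ is a face, and it equals $Q_{\delta'}$ and
$Q_{\theta^{30}\delta}$. It is proper since
$\max_R\rho\ge u/k>\theta^{30}\delta$.

\emph{Step 4.} By \eqref{eq:err}, $\hat\rho+\delta_+$ and $\rho+\delta_+$
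agree within a factor $2$. When the step ends, every vertex satisfies
$\|x-y\|_B\le\sum_i|\varphi_i(x-y)|\le\theta^8(\rho(x)+\delta_+)/2$. Applying
this to $x$ and to $0$ gives \eqref{eq:inv} at level $\delta_+$ for the
vertices, and by convexity for all of $R$.
\end{proof}

In particular, the level falls by a factor at least $1/\theta$ from each round
to the next, also between phases. For the levels used in a phase, the
polytopes $Q_\delta$ and $Q_{2\delta}$ are the same for $R$ as for $R_0$.

\subsection{Counting the tests}
For a set $Y$ of lattice points of $R_0$, or its convex hull, let $\nu(Y)$ be
the largest absolute determinant of a basis of $\operatorname{span}Y$ chosen
from $Y$. Determinants, volumes and sizes are taken relative to the lattice
$\Z^n\cap\operatorname{span}Y$. Put
$\phi(Y)=\dim\operatorname{span}Y+\log_N\nu(Y)$. Extending a basis multiplies
its determinant by a nonzero integer, so $\nu$ and $\phi$ are monotonic. By
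Hadamard's inequality $0\le\phi\le3n$. Moreover
\begin{equation}\label{eq:grow}
x\notin N^2\aco Y\quad\Longrightarrow\quad\phi(Y\cup\{x\})\ge\phi(Y)+1.
\end{equation}
Indeed, either $x$ raises the dimension, or it has a coefficient larger than
$N$ in absolute value in a best basis and can be exchanged into that basis.

By Corollary~\ref{cor:size}(c), for a suitable constant $C$ the function
$\psi(Q)=\Psi(Q)/\log N+C\dim Q$ is monotonic on lattice polytopes
$Q\subseteq R_0$ containing $0$. By Corollary~\ref{cor:size}(a),
$|\psi|=O(n)$. To a round at level $\delta$ we attach the numbers
\[\Delta=(\phi+\psi)(Q_{2\delta})-(\phi+\psi)(Q_{\theta^{22}\delta}),\qquad
r=\dim V_\delta-\dim F.\]
Each height lies in at most $23$ of the intervals
$(\theta^{22}\delta,2\delta]$. Summing over all rounds therefore gives
\begin{equation}\label{eq:sum}
\sum\Delta=O(n).
\end{equation}

\begin{lem}\label{lem:cost}
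We have $\pi V_\delta=F$, and so $r\ge0$. Step~2 uses
$(\Delta+r+1)\polylog N$ tests.
\end{lem}
\begin{proof}
Write $Q=Q_\delta$. By \eqref{eq:split} and \eqref{eq:norms}, $\pi K^-$ lies
within distance $8N^2\theta^7$ of $\pi Q$. It also contains the ball of $F$
with centre $\pi p$ and radius $\theta^3$. Hence
$\pi K^-\subseteq\pi Q+N^{-1}(\pi K^--\pi p)$. Comparing support functions,
we see that $\pi Q$ contains a translate of $(1-1/N)\pi K^-$. So
$\pi V_\delta=F$ and $\Psi(\pi K^-)\le\Psi(\pi Q)+2$.

Let $Q'=\conv(Q_{\delta''}\cup\theta^{11}Q)$. It spans $V_\delta$ and lies in
$Q\cap K_{\delta''}$. Add scaled vertices $\theta^{11}x$ to $Q_{\delta''}$ one
dimension at a time. At most $\Delta$ are needed, and
Corollary~\ref{cor:size}(c) gives
$\Psi(Q')\ge\Psi(Q_{\delta''})-O(\Delta\log N)$. Thus
$\Psi(Q)-\Psi(Q')=O(\Delta\log N)$. By Corollary~\ref{cor:size}(b),
\[\Psi(\pi K^-)-\Psi(\pi K_{\delta''})\le\Psi(\pi Q)-\Psi(\pi Q')+2
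=O((\Delta+r+1)\log N).\]
The body $K$ of Step~2 and the body $L$ of \eqref{eq:L} project onto $\pi K^-$
and $\pi K_{\delta''}$. Their longest chords along the last axis are at most
$2\delta'$ and at least $\delta''$, respectively. Lemma~\ref{lem:proj} now
gives $\Psi(K)-\Psi(L)=O((\Delta+r+1)\log N)$, and
Proposition~\ref{pro:rec} gives the claim.
\end{proof}

\begin{lem}\label{lem:r}
Over all rounds, $\sum r=O(n)$.
\end{lem}
\begin{proof}
Fix a phase. Let $D(\delta)$ be the largest absolute determinant of $k$
vectors of $\Gamma_\delta$. It is attained at generators
$\min(1,\delta/\rho(x))x$. Choose a basis $x_1,\dots,x_k$ of vertices greedily
by increasing height, and put
\[G(\delta)=\prod_i\min(1,\delta/\rho(x_i)),\qquad\bar D=D/G.\]
In any basis of vertices sorted by height, the $i$th has height at least
$\rho(x_i)$. For $\delta_1<\delta_2$, the ratio
$\min(1,\delta_2/\rho)/\min(1,\delta_1/\rho)$ is nondecreasing in $\rho$. Hence
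$\bar D$ is nondecreasing. At the first level of the phase $\bar D=\nu(R)$.
Extending a best basis of $Q_\delta$ by the last greedy vertices shows that
$\bar D(\delta)\ge\nu(Q_\delta)$ at every level.

Consider a round, and let $l=\dim V_\delta$. Take generators $g_1,\dots,g_k$ of
$\Gamma_{\delta'}$ that attain $D(\delta')$, sorted by the heights of their
vertices. For $i>l$ that height exceeds $\delta$, so we may replace $g_i$ by
$\theta^{-7}g_i\in\Gamma_\delta$. The vectors $g_1,\dots,g_l$ lie in
$K^-\cap\Gamma_\delta$.

Suppose that more than $\dim F$ of $g_1,\dots,g_l$ are still in the basis.
Their projections satisfy a relation $\sum c_i\pi g_i=0$ with
$c_j=\max|c_i|=1$. By \eqref{eq:norms}, $|\sum c_ig_i|\le2N^3\theta^3$. So the
functional dual to $g_j$ in the current basis has norm at least
$1/(2N^3\theta^3)$. Since $8\Gamma_\delta\supseteq K^+$ contains a unit ball,
this functional is at least $N$ in absolute value at some point of
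$\Gamma_\delta$. Replacing $g_j$ by that point multiplies the absolute
determinant by at least $N$. We can do this $r$ times, so
\[D(\delta)\ge N^r\theta^{-7(k-l)}D(\delta').\]
On the other hand $G(\delta)\le\theta^{-7(k-\dim V_{\delta'})}G(\delta')$, and
$l-\dim V_{\delta'}\le\Delta$. Hence
\[r\le\log_N(\bar D(\delta)/\bar D(\delta'))+70\Delta.\]
Over the phase, the logarithms add up to at most
$7\log_N(\nu(R)/\nu(Q_{\delta'}))$, with $\delta$ the last level. As
$Q_{\delta'}$ is the next face, these bounds telescope to
$7\log_N\nu(R_0)=O(n)$. The same estimate covers an unfinished phase, since
$\nu\ge1$. Now use \eqref{eq:sum}.
\end{proof}

\begin{lem}\label{lem:rep}
There are $O(n)$ repairs in all, and each takes $O(\log N)$ tests.
\end{lem}
\begin{proof}
A vector $z$ recorded in a repair has $|\ip wz|\le\theta^{-11}$, which gives
the second claim. Charge a repair of $x$ to the latest round of the same
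phase, up to and including the current one, whose level $\eta$ is at least
$\rho(x)$. Then $\theta\eta\le\rho(x)+\delta_+\le2\eta$.

By \eqref{eq:batch} for that round, all of $K_{\theta^7\eta}$ has $B$-norm at
most $\theta^{10}\eta$. By \eqref{eq:err} this includes the current $y$. After
its repair, $x$ therefore has $B$-norm at most $5\theta^{10}\eta$, and $B$ only
grows during a phase. Before the repair, $|\varphi_i|\le2\|\cdot\|_B$ gives
\[\|x\|_B\ge\theta^9\eta/(16N)-\theta^{10}\eta>5N^2\theta^{10}\eta.\]
So $x\notin N^2\aco W$, where $W$ consists of the vertices of
$Q_{\theta^7\eta}$ and those charged earlier to the same round. All these
vertices, and $x$, lie in $Q_\eta$. By \eqref{eq:grow}, the round receives at
most $\phi(Q_\eta)-\phi(Q_{\theta^7\eta})$ charges. This is at most its
$\Delta$, and \eqref{eq:sum} applies.
\end{proof}

Call a round \emph{quiet} if $\Delta<1$ and $r=0$. By \eqref{eq:sum} and
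Lemma~\ref{lem:r}, only $O(n)$ rounds are not quiet. In a quiet round no
vertex has height in $(\theta^{20}\delta,2\delta]$, because such a vertex
would lie outside $N^2\aco Q_{\theta^{22}\delta}$. In particular the first
round of a phase is not quiet. It remains to show that long stretches of
quiet rounds are almost free.

\begin{lem}\label{lem:quiet}
A sequence of consecutive quiet rounds has length less than $4N$, and Step~2
is performed in at most one of them. There are $O(nN)$ rounds in all.
\end{lem}
\begin{proof}
The polytope $Q=Q_\delta$ is the same in all rounds of the sequence. Let $h$
be its greatest height. Suppose Step~3 is performed in one of these rounds.
Then $Y\subseteq Q$. Put $H=\aco(Y-y)$.

In the decomposition of a point $p\pm v_i\in K_{4\delta'}$, the vertices
outside $Y$ have height above $\delta$. They have total weight at most
$4\theta^7$ and contribute a vector of $4\theta^7\Gamma_\delta$. By
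\eqref{eq:norms}, each $v_i$ is therefore within $16N^2\theta^7$ of $H$. In
every unit direction of $F$, the support function of $\pi H$ is then at least
$\theta^3/\sqrt k-16N^2\theta^7\ge\theta^4$. Since $r=0$, the map $\pi$ is
injective on $V_\delta$, and $\pi Q$ lies in the ball of radius $2N^2$. Hence
\[Q\subseteq\theta^{-5}H,\qquad\aff Y=V_\delta.\]
As $|Y|\le N^3$, every $s\ge N^3h$ passes. So Step~3 finds
$s\le\max(\theta^{-2}h,\theta^{5N}\delta)$, and afterwards $Q$ has $B$-norm at
most $2\theta^{-5}s$.

Suppose the sequence has $4N$ rounds. Step~3 is performed in one of those
numbered $N+1,\dots,2N$, say at level $\delta$. No vertex has height in
$(\theta^{2N}\delta,\theta^{-N}\delta]$. So $s\le\theta^N\delta$, and
\eqref{eq:split} gives $K^-\subseteq Q+\theta^NR$. The phase therefore ends in
this round, which is a contradiction.

Now suppose Step~2, and hence Step~3, is performed in some round of the
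sequence, and let $\delta$ be the level of a later one. Since
$h\le\theta^{20}\delta$ and the sequence is shorter than $4N$, the $B$-norm of
$Q$ is at most $2\theta^{13}\delta$. By \eqref{eq:split} and \eqref{eq:inv},
that of $K^-$ is at most $3\theta^{13}\delta$, and so is that of each $v_i$.
As $6N^3\theta^3\le1$, Step~2 is skipped.

Finally, every maximal quiet sequence follows a round that is not quiet, so
there are $O(n)$ such sequences.
\end{proof}

The lemmas combine to give the result for polytopes.

\begin{thm}\label{thm:poly}
Let $R_0$ be a polytope with vertices in $\{0,\dots,m\}^n$, given by a linear
optimization oracle. Let $w$ be an unknown vector of $n$ elements of a totally
ordered abelian group. There is a randomized algorithm that, with probability
at least $1-1/N$, finds the face of $R_0$ on which $w$ is least. It makes
$n\polylog N$ tests of the sign of $\ip wz$ with $z\in\Z^n$. Its running time,
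its number of oracle calls and the bit length of the vectors $z$ are
polynomial in $N$.
\end{thm}
\begin{proof}
First let $w$ be real. By Lemma~\ref{lem:quiet}, Steps~2 and~3 are performed
$O(n)$ times each. By Lemmas~\ref{lem:cost} and~\ref{lem:r} and
\eqref{eq:sum}, Step~2 uses $n\polylog N$ tests in total. Step~3 uses
$O(\log^2N)$ tests each time, and Step~4 is covered by Lemma~\ref{lem:rep}.
There are at most $n+1$ phases, each starting with $O(\log N)$ tests. There
are polynomially many rounds and records, so the time is polynomial by (F1)
and (F2). Correctness is Lemma~\ref{lem:corr}. We relied on $n\polylog N$
events of high probability, so all of them occur with probability at least
$1-1/N$. We stop the algorithm if it exceeds the stated bounds.

In general, only finitely many vectors $z$ can be tested. On these vectors,
and on the differences of points of $\{0,\dots,m\}^n$, some real vector has
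the same signs as $w$. Otherwise Motzkin's transposition theorem would give an
integer combination of the sign conditions that reads $0>0$ in the group. The
algorithm behaves on $w$ exactly as it does on this real vector.
\end{proof}

\section{Abstractions with the same optimal solutions}
We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let $S$ be a totally ordered, strictly monotonic c-semiring, and let $P$ be a
problem over $S$ with $n$ parameters and degree $m$. Given a solver for the
weighted translations of $P$, a randomized algorithm finds, with probability
at least $1-1/N$, a weighted translation $\alpha$ such that
\[Opt(\alpha(P))=Opt(P).\]
It makes $n\polylog N$ comparisons in $S$. Its running time, including
multiplications in $S$ and calls to the solver, is polynomial in $m$, $n$ and
the size of $P$.
\end{thm}
\begin{proof}
Let $X\subseteq\{0,\dots,m\}^n$ be the set of exponent vectors of the total
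assignments of nonzero value. One call to the solver tells whether $X$ is
empty, and then any $\alpha$ will do. Otherwise let
\[R_0=(\conv X+\R_{\ge0}^n)\cap[0,m+1]^n.\]
To minimize an integer vector $z$ over $R_0$, call the solver with the weights
$\max(z_i,0)$, and raise to $m+1$ the coordinates with $z_i<0$. So $R_0$ has
integer vertices and an optimization oracle.

Apply Theorem~\ref{thm:poly} to the cost vector $w\ge0$ of the parameters, and
let $R$ be the optimal face. Since $w\ge0$, the set $X\cap R$ is nonempty and
consists of the minimizers of $w$ on $X$. By (F1), find an integer vector $z$
whose minimizers on $R_0$ form $R$. No $z_i$ is negative, since otherwise $R$
would lie in the hyperplane $x_i=m+1$, which misses $X$. Put
$\alpha(a_i)=z_i$. Then $P$ and $\alpha(P)$ have the same optimal total
assignments. Both semirings are totally ordered, so in both problems the
optimal solutions are the restrictions of these assignments to the variables
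of interest.
\end{proof}

When the abstract problems are tractable, no oracle remains.

\begin{cor}\label{cor:app}
Each of the following can be solved in randomized polynomial time, with
failure probability at most $1/N$ and $n\polylog N$ comparisons, where $m=O(n)$.
\begin{itemize}
\item[(a)] Finding an optimal solution of a problem with $n$ constraints
$a_i^{g_i}$, where the $a_i$ are nonzero elements of a totally ordered,
strictly monotonic c-semiring and $a_i^\infty={\bf 0}$. Here the $g_i$ come
from a fixed finite set of functions with values in
$\mathbb{N}\cup\{\infty\}$, for which sums with nonnegative integer weights,
written in binary, can be minimized in polynomial time. This includes minimum
$s$--$t$ cut with $n$ nonnegative real capacities.
\item[(b)] Minimum weight perfect matching with $n$ real edge weights, and
weighted matroid intersection with $n$ real weights and independence oracles.
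\end{itemize}
\end{cor}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and one more call to the solver.
For (b), apply Theorem~\ref{thm:poly} to the corresponding $0/1$ polytopes,
over which one can optimize in polynomial time \cite{GLS}.
\end{proof}

A comparison has at most four outcomes. So an algorithm that determines, with
constant probability, which of $H$ possible sets is $Opt(P)$ needs
$\Omega(\log H)$ comparisons. The next two problems show that the bound of
Theorem~\ref{thm:main} is nearly tight, and that it fails for partial orders.

\begin{scsp}
Let $S$ contain an element $a$ with ${\bf 0}<_Sa<_S{\bf 1}$. Take $n/2$ Boolean
variables, each with a unary constraint whose two entries are separate
parameters, one equal to $a$ and the other to ${\bf 1}$. Any of the $2^{n/2}$
tuples can be the only optimal solution. Hence $\Omega(n)$ comparisons are
necessary.
\end{scsp}

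\begin{scsp}
Let $S=\mathbb{N}^2\cup\{\infty\}$, with coordinatewise minimum and addition.
This c-semiring is strictly monotonic but not totally ordered. Take Boolean
variables $x_0,\dots,x_l$, all of interest, positive integers $w_1,\dots,w_l$
with sum $W$, and an integer $0<t<W$. If $x_0=0$, each $x_i$ with $i\ge1$ costs
$(w_i,0)$ when it is $1$ and $(0,w_i)$ when it is $0$. If $x_0=1$, the only
cost is $(t,0)$. There are $n=2l+1$ parameters. A tuple with $x_0=0$ is optimal
iff $\sum w_ix_i<t$. There are $2^{\Omega(l^2)}$ such threshold functions
\cite{Muroga}, so determining $Opt(P)$ takes $\Omega(n^2)$ comparisons.
\end{scsp}

\section{Related work}

\subsection{Abstraction and weight reduction}
The schemes of de Givry et al.\ \cite{degivry}, Bistarelli et al.\
\cite{BCR02} and Li and Ying \cite{LY} fix one mapping for all problems. The
positive results of \cite{LY} give the inclusion
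$Opt(P)\subseteq Opt(\alpha(P))$, or guarantee that some abstract optimum is a
concrete one. Theorem~\ref{thm:main} obtains equality, for a narrower class of
semirings, by letting $\alpha$ depend on $P$.

Frank and Tardos \cite{FT} compute integer weights that preserve the sign of
\emph{every} small integer combination of the given weights. Such weights
determine the threshold function of the original ones, so finding them takes
$\Omega(n^2)$ tests. Our saving comes from preserving only the optimal
solutions of one problem. We make no claim that the weights $\alpha(a_i)$ are
short, beyond having polynomial length.

\subsection{Linear decision trees}
Decision trees of polynomial depth for hard optimization problems go back to
Meyer auf der Heide \cite{MadH} and Kolinek \cite{Kolinek}. The results of
Kane, Lovett and Moran \cite{KLM}, and of Hopkins et al.\ \cite{HKLM}, locate
$w$ among a set $\mathcal H$ of hyperplanes with roughly $n\log|\mathcal H|$
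tests. For the hyperplanes that separate exponentially many solutions this is
quadratic, and the algorithms work through $\mathcal H$ explicitly. Guyard et
al.\ \cite{Guyard} study how to build such trees for integer programs.

Cohen-Addad et al.\ \cite{CA} optimize over a family
$\mathcal F\subseteq\{0,1\}^n$ with $O(n\log^2n\log|\mathcal F|)$ comparisons.
Their general efficient algorithm needs a certification oracle and more
comparisons. They compare only feasible solutions, which is more restrictive
than our tests, so Theorem~\ref{thm:poly} does not improve the bounds in their
model.

\subsection{Sources of the method}
Studying a convex body through the covariances of its exponential tilts is due
to Klartag \cite{Kl06}. Controlling a covariance by third moments, as in
Lemma~\ref{lem:conc}, follows Eldan \cite{Eldan}, and the normal position is
modelled on the $\ell$-position of Banach space theory. That a large face is
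cheap to identify from random linear measurements is a principle of compressed
sensing \cite{CRPW}. Amortizing over scales by a lattice determinant is in the
spirit of Jiang \cite{Jiang}.

\section{Conclusions}
For totally ordered, strictly monotonic c-semirings, the integer weighted
semiring is a complete target for abstraction, and reaching it costs little.
By Theorem~\ref{thm:main}, polylogarithmically many comparisons per unknown
value suffice to fix the optimal solutions. Everything else is polynomial-time
work with abstract problems.

The algorithm is randomized and may err, and we have not tried to minimize its
polynomial running time or the power of the logarithm. We do not know whether
a deterministic polynomial-time algorithm can manage with a near-linear number
of comparisons.

\end{document}
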